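# Optimal Rollout Complexity of Isotropic MPPI Control with Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact expectations, deterministic model predictive path integral (MPPI) control converges linearly on smooth unconstrained problems. We determine what finitely many rollouts can achieve when $k$ constraints are active at the optimum. We consider schemes that draw independent isotropic Gaussian perturbations and combine them with weights computed from the rollout costs. For a minimum-energy problem with at least six free directions and a generic initial guess, every such scheme with feasible iterates needs $\Omega(\varepsilon^{-1})$ rollouts to reach control accuracy $\varepsilon$ if $k=1$. It needs $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ if $k=2$, and $\Omega(\varepsilon^{-2})$ if $k\ge3$. All three orders are sharp. Given $k$, predefined MPPI schedules attain them on every smooth convex problem with quadratic control cost and nondegenerate polyhedral constraints. For $k=2$, the schedule averages MPPI updates over several temperatures.

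## I. Introduction and Overview

Model predictive path integral (MPPI) control improves an input trajectory by simulating random perturbations and averaging them with cost-dependent weights [1]. Halder et al. [2] apply it to deterministic optimal control problems (OCPs) by shrinking the sampling scale $\beta$ geometrically. Homburger, Messerer, Diehl, and Reuter [3] show that the bias of this method is $\mathcal O(\beta^2)$ and deduce linear convergence. Their analysis assumes exact expectations and a smooth, unconstrained problem. In control applications, however, constraints are often active at the solution. A quadratic bias can persist in this case (Section II-B), so the question is how many rollouts it takes to turn a small bias into an accurate control.

Recent finite-sample analyses give sufficient sample sizes. Fiedler and Borghi [4] cover nonconvex costs. Their explicit bound grows like $\varepsilon^{-d}$ in dimension $d$ and requires a quadratic upper bound around the minimizer, which excludes our setting. Lei, Nešić, and Pu [5] allow input constraints and nonsmooth costs, and bound the sampling error by a divergence between the sampling and optimal distributions. Adaptive cooling for deterministic MPPI is studied in [6].

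The closest negative results concern evolution strategies. Arnold [7] and Chotard, Auger, and Hansen [8] analyze a linear cost with one linear constraint and find that particular step-size rules can fail. The general limits for isotropic search in [9], [10] are compatible with linear convergence. To our knowledge, the optimal order of the number of rollouts under active constraints has not been determined.

### A. Contribution and Outline

Define
$$
\rho_1(r)=r,\qquad \rho_2(r)=r^2\log(e+r^{-2}),\qquad \rho_k(r)=r^2\quad(k\ge3).
$$
We prove two matching results for schemes with independent isotropic Gaussian samples and cost-based weights.

- **Lower bound (Theorem 1).** On an explicit quadratic OCP with $k$ active constraints and at least six free directions, accuracy $\varepsilon$ requires $\Omega(1/\rho_k(\varepsilon))$ rollouts, provided that the free coordinates are not initially optimal. The scale, batch size, and weights may be tuned adaptively with full knowledge of the problem. Exact penalties are covered as well. If the importance-sampling correction is used, the iterates must satisfy a range condition, which for hard constraints follows from feasibility.
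- **Upper bound (Theorem 2).** A predefined schedule that depends on $k$ uses $\mathcal O(1/\rho_k(\varepsilon))$ rollouts on every smooth convex OCP with quadratic control cost and nondegenerate polyhedral constraints.

Both results concern $\varepsilon\to0$ for a fixed problem and a fixed success probability.

Sections II and III introduce the problems and methods. Sections IV and V prove the two bounds. Section VI discusses their scope, and Section VII concludes.

### B. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $t_+=\max(t,0)$. Positive constants $c,C$ may change from line to line.

We have $1/\rho_k(r)=\varphi_k(r^{-2})$, where $\varphi_k(t)$ equals $\sqrt t$, $t/\log(e+t)$, or $t$. Each $\varphi_k$ is increasing, concave, and zero at zero. For $k=2$, put $a=\log(e+t)\ge1$. Then $\varphi_2''$ has the sign of $(1-e^{1-a})(1+2/a)-2$, which is negative both for $a\le2$ and for $a\ge2$. Consequently,
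$$
\varphi_k(bt)\le b\,\varphi_k(t),\qquad \rho_k(br)\le b^2\rho_k(r)\qquad(b\ge1).\tag{1}
$$

We use three classical facts.

- **(F1)** The square root of the area of parallel plane sections of a convex body in $\mathbb R^3$ is concave on its support (Brunn's theorem).
- **(F2)** Convolution preserves log-concavity, and a log-concave density on $\mathbb R^3$ with covariance $aI$ is at most $Ca^{-3/2}$ [11, Sec. 5].
- **(F3)** A density $e^{-V}$ for which $V-\frac a2\|\cdot\|^2$ is convex, possibly with value $+\infty$, has covariance at most $I/a$ [12].

## II. Constrained Optimal Control Problems

As in [3], we eliminate the states and normalize the control cost. The overall cost of an input trajectory $U\in\mathbb R^d$ is then
$$
J(U)=\tfrac12\|U\|^2+S(U),
$$
where $S$ is the path cost. We denote the minimizer by $U^\star$.

### A. Convex Problems with Polyhedral Constraints

**Assumption 1.** The path cost equals a convex function $S_0\in C^3(\mathbb R^d)$ on a polyhedron $\{U:a_i^\top U\ge b_i\text{ for all }i\}$ and is $+\infty$ outside. Exactly the constraints $i=1,\dots,k$ are active at $U^\star$, where $k\ge1$. Their normals are linearly independent, and
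$$
g:=U^\star+\nabla S_0(U^\star)
$$
is a combination of $a_1,\dots,a_k$ with strictly positive coefficients.

This is the usual nondegenerate situation for linear dynamics, smooth convex costs, and polytopic constraints.

### B. A Minimum-Energy Problem

Consider the integrators $x_{t+1}=x_t+u_t\in\mathbb R^k$ with $x_0=0$, horizon $N\ge7$, and the componentwise terminal constraint $x_N\ge\sqrt N\,\mathbf 1$. Complete $y=x_N/\sqrt N$ to orthonormal coordinates $U=(z,y)\in\mathbb R^p\times\mathbb R^k$. Then $p=k(N-1)\ge6$, and the cost is
$$
J_\mu(z,y)=\tfrac12\|z\|^2+\tfrac12\|y\|^2+\mu\sum_{i=1}^k(1-y_i)_+ .\tag{2}
$$
The value $\mu=\infty$, with $\infty\cdot0=0$, gives hard constraints and satisfies Assumption 1. A value $2\le\mu<\infty$ gives an exact penalty. In both cases $U^\star=(0,\mathbf 1)$.

With exact expectations, deterministic MPPI returns the mean of the density proportional to $e^{-J/\beta^2}$. For $\mu=\infty$, this density is a truncated Gaussian, whose mean is
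$$
z=0,\qquad y_i=1+\beta^2+\mathcal O(\beta^4).
$$
The quadratic control bias and the linear convergence found in [3] therefore persist on this problem.

## III. MPPI Solution Methods

### A. Cost-Weighted Schemes

A *cost-weighted scheme* starts at a deterministic $U_0$. In iteration $j$, it selects

- a scale $\beta_j>0$ and a batch size $M_j\ge1$,
- a switch $\gamma_j\in\{0,1\}$, and
- a measurable weight map $\omega_j:(\mathbb R\cup\{\infty\})^{M_j}\to\mathbb R^{M_j}$.

These choices may depend on the whole past, on additional randomness, and on the problem, including $U^\star$. Let $\mathcal F_j$ contain the past and these choices. The scheme draws fresh independent perturbations $W^m\sim\mathcal N(0,\beta_j^2I)$ and computes
$$
\Gamma^m=J(U_j+W^m)-\frac{\gamma_j}{2}\|W^m\|^2,\qquad
U_{j+1}=U_j+\sum_{m=1}^{M_j}\omega_j^m(\Gamma^1,\dots,\Gamma^{M_j})\,W^m .
$$
The weights may have any sign and any sum. The iterate $U_j$ has used $n_j=M_0+\dots+M_{j-1}$ rollouts.

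MPPI at temperature $\lambda$ uses the weights
$$
\omega^m_\lambda=\frac{e^{-\Gamma^m/\lambda}}{\sum_i e^{-\Gamma^i/\lambda}},\tag{3}
$$
which we set to zero if all rollouts are infeasible. The switch $\gamma=1$ gives the importance-sampling correction, since then
$$
\Gamma^m=S(U_j+W^m)+U_j^\top W^m+\tfrac12\|U_j\|^2 .
$$
Thus [3, Algorithm 1] is the case $\gamma=1$, $\lambda=\beta^2$, with constant $M$ and geometric $\beta_j$. Its coupling of covariance and control cost makes the sampling isotropic in our coordinates. The class also contains adaptive temperatures, elite averaging, isotropic evolution strategies, and Gaussian forward-difference methods.

### B. A Staged MPPI Algorithm

**Algorithm 1.** The inputs are a feasible $U_0$, the number $k$, and integers $s_*\ge0$ and $m_*\ge1$. For each stage $s=0,\dots,s_*$:

1. Set $m_s=m_*(s_*-s+1)^2$ and read the parameters from the table.
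2. Set $h=\sum_l\alpha_l\beta^2/\lambda_l$.
3. Perform $L=\lceil10/h\rceil$ iterations with the weights $\omega=\sum_l\alpha_l\omega_{\lambda_l}$.

Return the last iterate.

| | $\gamma$ | $\beta$ | temperatures $\lambda_l$ | $\alpha_l$ | $M$ | resulting $h$ |
|---|---|---|---|---|---|---|
| $k=1$ | $1$ | $16^{-s}$ | $\lambda_0=\beta^2$ | $1$ | $m_s16^s$ | $1$ |
| $k=2$ | $0$ | $8^{-s}$ | $2^{-l}32^{-s}$, $0\le l\le s$ | $2^{-l-1}$ | $m_s128^s$ | $(s+1)2^{-s-1}$ |
| $k\ge3$ | $0$ | $16^{-s}$ | $\lambda_0=\beta$ | $1$ | $m_s16^s$ | $16^{-s}$ |

For $k=1$, this is the update of [3] with varying batch sizes. For $k=2$, all temperatures use the same rollouts. Each iterate is a convex combination of its predecessor and feasible samples, so it is feasible.

## IV. Investigation of the Lower Bound

This section concerns problem (2) with any $p\ge6$ and $\mu\in[2,\infty]$. Constants depend only on $p$. We impose the range condition
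$$
\gamma=0\qquad\text{or}\qquad \tfrac12\le y_i\le\mu-\tfrac12\ \text{ for all }i,\tag{R}
$$
where $(z,y)$ is the current iterate. It always holds without the correction. For hard constraints it holds at every feasible iterate, and hence for [3, Algorithm 1] started at a feasible point.

Two lemmas precede the theorem. The first measures how much one cost reveals about the direction of the perturbation in the free coordinates. The second converts this information into a limit on progress. For a density $\pi$ with respect to the uniform probability measure on the unit sphere of $\mathbb R^p$, write $\chi(\pi)=\int(\pi-1)^2$.

**Lemma 1.** *Fix $U=(z,y)$, $\beta$, and $\gamma$ satisfying (R), with $r=\|z\|>0$ and $\hat z=z/r$. Write one perturbation as $W=\beta(R\theta,\zeta)$ with $R\ge0$ and $\|\theta\|=1$. On an enlarged probability space, there is a $\sigma$-field $\mathcal G$ with the following properties. Both $R$ and $\Gamma$ are $\mathcal G$-measurable. Given $\mathcal G$, the direction $\theta$ has a density $\pi$ that depends only on $\hat z^\top\theta$, and*
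$$
\mathbb E\,\chi(\pi)\le C\rho_k(r).
$$

*Proof.* The variables $R,\theta,\zeta_1,\dots,\zeta_k$ are independent. Up to a deterministic constant,
$$
\frac\Gamma\beta=rR\,\hat z^\top\theta+\frac{(1-\gamma)\beta}2R^2+\sum_{i=1}^kZ_i,
$$
where $Z_i=\phi_i(\zeta_i)$ and
$$
\phi_i(t)=y_it+\frac{(1-\gamma)\beta}2t^2+\frac\mu\beta(1-y_i-\beta t)_+ .
$$

**Reduction to uniform noise.** We use the decomposition into uniform densities that Bobkov, Chistyakov, and Götze [13] use to bound the Fisher information of a threefold convolution.

The function $\phi_i$ is finite on the branch $y_i+\beta t>1$ and, if $\mu<\infty$, on the branch $y_i+\beta t<1$. On each finite branch, $\phi_i'$ is monotone, and (R) gives $|\phi_i'|\ge\frac12$. The branch contributes the density $\psi(t)/|\phi_i'(t)|$ at the point $\phi_i(t)$, where $\psi$ is the standard normal density.

Extended by zero, the factor $1/|\phi_i'|$ is at most $2$ and has total variation at most $4$. The product therefore has variation at most $8\psi(0)<4$. Monotone changes of variable preserve variation. Hence the finite part of $Z_i$ has a density $f_i$ with variation at most $8$.

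By the coarea formula, almost every level set $\{f_i>a\}$ is a finite union of intervals, up to a null set. The number of intervals integrates over $a>0$ to at most $4$. If $Z_i<\infty$, draw $a$ uniformly from $(0,f_i(Z_i))$, independently for each $i$. Let $\mathcal I_i$ be the interval of this level set that contains $Z_i$, and let $\ell_i$ be its length. If $Z_i=\infty$, put $\mathcal I_i=\{\infty\}$ and $\ell_i=\infty$.

Given a bounded $\mathcal I_i$, the variable $Z_i$ is uniform on it. The lengths are independent, and
$$
\mathbb E[1/\ell_i]\le4.\tag{4}
$$

Put $q=\min(k,3)$. Let $\mathcal G$ be generated by $\Gamma$ and the side information
$$
R,\quad \mathcal I_1,\dots,\mathcal I_q,\quad Z_{q+1},\dots,Z_k .
$$
If some $Z_i$ is infinite, then $\pi=1$. Otherwise, given the side information, observing $\Gamma$ amounts to observing
$$
X=b\,\hat z^\top\theta+Z_1+\dots+Z_q,\qquad b=rR .
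$$
Let $f$ be the density of the sum of the $q$ uniform variables. Bayes' formula gives $\pi(\theta)\propto f(X-b\,\hat z^\top\theta)$.

A random variable in $[a_-,a_+]\subset[0,\infty)$ with mean $a$ has variance at most
$$
(a_+-a)(a-a_-)\le a\,(\sqrt{a_+}-\sqrt{a_-})^2 .
$$
The expectation of $\chi(\pi)$ given the side information is thus
$$
\int\frac{\operatorname{Var}_\theta f(t-b\,\hat z^\top\theta)}{\mathbb E_\theta f(t-b\,\hat z^\top\theta)}\,dt
\;\le\;H:=\int\Big(\operatorname*{osc}_{[t-b,t+b]}\sqrt f\Big)^2dt,
$$
where osc denotes supremum minus infimum and $0/0=0$.

**One constraint.** The density has two jumps of height $1/\ell_1$. Hence $H\le4b/\ell_1$.

**Two constraints.** Let $\ell=\min(\ell_1,\ell_2)$. After a translation, $\sqrt f$ is the minimum of $\sqrt{\min(t_+,\ell)/(\ell_1\ell_2)}$ and its mirror image. The oscillation of a minimum is at most the larger of the two oscillations. Moreover, $(\sqrt t-\sqrt{(t-2b)_+})^2\le\min(t,4b^2/t)$ for $t>0$. Therefore
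$$
\begin{aligned}
H&\le\frac2{\ell_1\ell_2}\int_0^{\ell+2b}\min(t,4b^2/t)\,dt
=\frac{4b^2}{\ell_1\ell_2}\Big(1+2\log\Big(1+\frac\ell{2b}\Big)\Big)\\
&\le\frac{4b^2}{\ell_1\ell_2}\big(1+2\log(1+1/b)+2\ell_1\big).
\end{aligned}
$$

**Three or more constraints.** Now $f$ is proportional to the area of the sections of a box, so $\sqrt f$ is concave on its support by (F1). It vanishes at the endpoints, with slopes $\pm(2\ell_1\ell_2\ell_3)^{-1/2}$. Its variation is at most $2\ell_3^{-1/2}$, because $f\le1/\ell_3$. By Cauchy–Schwarz,
$$
H\le4b^2\int\big((\sqrt f)'\big)^2\le\frac{4\sqrt2\,b^2}{\ell_3\sqrt{\ell_1\ell_2}} .
$$

In all three cases, (4) and independence give $\mathbb E[\chi(\pi)\mid R]\le C\rho_k(rR)$. Finally, (1) gives $\mathbb E\rho_k(rR)\le(1+p)\rho_k(r)$. ∎

**Lemma 2.** *Let $p\ge6$ and $\|\hat z\|=1$. Let $\theta_1,\dots,\theta_M$ be independent unit vectors whose densities $\pi_m$ depend only on $\hat z^\top\theta_m$. For all real numbers $v_1,\dots,v_M$,*
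$$
\mathbb E\,\Big\|\hat z+\sum_mv_m\theta_m\Big\|^{-2}\le1+C\sum_m\chi(\pi_m).
$$

*Proof.* Write $D=\sum_m v_m\theta_m$, $F=\|\hat z+D\|^{-2}$, $\chi_m=\chi(\pi_m)$, and $A=\sum_m\chi_m$. We may assume $v\ne0$ and $A<\infty$.

**The case $A\le1$.** Let $\mathbb E_0$ denote expectation for independent uniform directions, under which $D$ is rotation invariant. The function $\|\cdot\|^{-4}$ is superharmonic on $\mathbb R^p$ for $p\ge6$, so $\mathbb E_0F^2\le1$. Cauchy–Schwarz yields
$$
\mathbb EF=\mathbb E_0\Big[F\prod_m\pi_m\Big]\le\prod_m(1+\chi_m)^{1/2}\le e^{A/2}\le1+A .
$$

**The case $A>1$.** Decompose $\theta_m=t_m\hat z+\sigma_m\theta_m'$ with $\sigma_m=(1-t_m^2)^{1/2}$. The $\theta_m'$ are independent, uniform on the unit sphere of $\hat z^\perp$, and independent of $t=(t_m)_m$. Put
$$
D_\parallel=\sum_m v_mt_m,\qquad D_\perp=\sum_m v_m\sigma_m\theta_m',\qquad Q=\sum_m v_m^2\sigma_m^2 .
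$$
Applying Cauchy–Schwarz to $1=(1+D_\parallel)-D_\parallel$ gives $F\le1+D_\parallel^2/\|D_\perp\|^2$.

The projection of $\theta_m'$ onto three coordinates of $\hat z^\perp$ has a density proportional to $(1-\|u\|^2)^{(p-6)/2}$ on the unit ball. This density is log-concave. By (F2), given $t$, the projection of $D_\perp$ has a density bounded by $CQ^{-3/2}$. Integrating separately inside and outside the ball of radius $\sqrt Q$ gives $\mathbb E[\|D_\perp\|^{-2}\mid t]\le C/Q$. Hence
$$
\mathbb EF\le1+C\,\mathbb E[D_\parallel^2/Q].\tag{5}
$$

The ratio in (5) is invariant under scaling of $v$, so assume $\sum_m v_m^2=1$. Let $\bar t_m=\mathbb Et_m$. Under the uniform law, $t_m$ has a density proportional to $(1-t_m^2)^{(p-3)/2}$, so $\mathbb E_0\sigma_m^{-4}<\infty$. Cauchy–Schwarz gives
$$
\bar t_m^{\,2}\le\min(1,\chi_m),\qquad \mathbb E\sigma_m^{-2}\le C\sqrt{1+\chi_m}.
$$
The mean of $D_\parallel$ therefore contributes
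$$
\mathbb E\,\frac{(\sum_m v_m\bar t_m)^2}{Q}\le\sum_m\bar t_m^{\,2}\,\mathbb E\sigma_m^{-2}\le CA .
$$
The fluctuation $Y=\sum_m v_m(t_m-\bar t_m)$ satisfies $\mathbb E[Y^2\mid t_m]\le4$ for each $m$. Jensen's inequality gives $1/Q\le\sum_m v_m^2\sigma_m^{-2}$, so
$$
\mathbb E[Y^2/Q]\le4\sum_mv_m^2\,\mathbb E\sigma_m^{-2}\le C\sqrt{1+A}\le CA .
$$
Inserting both estimates into (5) proves the claim. ∎

Let $n(\varepsilon)=\inf\{n_j:\|U_j-U^\star\|\le\varepsilon\}$ be the number of rollouts used until the first accurate iterate.

**Theorem 1.** *Consider problem (2) with $k\ge1$, $p\ge6$, and $\mu\in[2,\infty]$. Let a cost-weighted scheme start with $z_0\ne0$ and satisfy (R) in every iteration. Then, for all $\varepsilon>0$ and $n\ge1$,*
$$
\mathbb P\big(n(\varepsilon)\le n\big)\le\rho_k(\varepsilon)\left(\frac1{\rho_k(\|z_0\|)}+Cn\right),\tag{6}
$$
*where $C$ depends only on $p$. For small $\varepsilon$, success probability $1/2$ thus requires $n\ge c/\rho_k(\varepsilon)$.*

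*Proof.* Condition on $\mathcal F_j$, and suppose that $r=\|z_j\|>0$. Construct the $\sigma$-field of Lemma 1 independently for each rollout. Given all these $\sigma$-fields, the directions $\theta_m$ are independent and the numbers $v_m=\beta_j\omega_j^mR_m/r$ are fixed.

Since $z_{j+1}=r(\hat z+\sum_m v_m\theta_m)$, the two lemmas give
$$
\mathbb E\big[\|z_{j+1}\|^{-2}\mid\mathcal F_j\big]\le r^{-2}\big(1+CM_j\rho_k(r)\big).
$$
By induction, $z_j\ne0$ almost surely for all $j$. Set $\Phi_j=1/\rho_k(\|z_j\|)=\varphi_k(\|z_j\|^{-2})$. Jensen's inequality and (1) yield
$$
\mathbb E[\Phi_{j+1}\mid\mathcal F_j]\le\Phi_j\big(1+CM_j\rho_k(r)\big)=\Phi_j+CM_j .
$$

Let $\tau$ be the first $j$ for which $\|z_j\|\le\varepsilon$ or $n_j+M_j>n$. This is a bounded stopping time with $n_\tau\le n$, so $\mathbb E\Phi_\tau\le\Phi_0+Cn$. If $n(\varepsilon)\le n$, then $\|z_\tau\|\le\varepsilon$, and hence $\Phi_\tau\ge1/\rho_k(\varepsilon)$. Markov's inequality gives (6). ∎

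**Corollary 1.1.** *Under the assumptions of Theorem 1, almost surely,*
$$
\rho_k(\|U_j-U^\star\|)\ge\frac1{n_j\log^2n_j}\qquad\text{for all large }j.
$$
*In particular, an error that decreases geometrically in $j$ requires $n_j$ to grow exponentially in $j$.*

*Proof.* Define $\varepsilon_i$ by $1/\rho_k(\varepsilon_i)=2^i\log^2(2^i)$. By (6), the probabilities $\mathbb P(n(\varepsilon_i)\le2^{i+1})$ are summable. Apply the Borel–Cantelli lemma and choose $i$ with $2^i\le n_j<2^{i+1}$. ∎

## V. Investigation of the Upper Bound

We now work under Assumption 1. Constants may depend on the problem, but never on the stage or the batch size. We first estimate the weights, then the update with exact expectations, and finally the sampling error.

Write $u=U-U^\star$ for the current error. A sample has error $v=u+\beta\xi$ with $\xi\sim\mathcal N(0,I)$. The subscripts $\mathrm n$ and $\mathrm t$ denote projections onto $E=\operatorname{span}(a_1,\dots,a_k)$ and $E^\perp$.

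On the cone $\mathcal K=\{v:a_i^\top v\ge0,\ i\le k\}$, Assumption 1 gives $g^\top v\ge c\|v_{\mathrm n}\|$. Every feasible error lies in $\mathcal K$. Conversely, there is $r_0\in(0,1]$ such that all $v\in\mathcal K$ with $\|v\|\le r_0$ are feasible. Define
$$
w(v)=e^{-(J(U^\star+v)-J(U^\star))/\lambda},\qquad w_0(v)=\mathbf 1_{\mathcal K}(v)\,e^{-g^\top v/\lambda}.
$$
Strong convexity and the bound on $g^\top v$ imply
$$
w(v)\le w_0(v)\,e^{-\|v\|^2/(2\lambda)},\qquad w_0(v)\le e^{-c\|v_{\mathrm n}\|/\lambda}.\tag{7}
$$
Up to a common factor, the unnormalized weight in (3) is $\hat w=w(v)e^{\gamma\beta^2\|\xi\|^2/(2\lambda)}$. Put
$$
\kappa=\frac\lambda\beta,\qquad \bar w_\lambda=\frac{\hat w}{\mathbb E\hat w},\qquad D_\lambda(u)=\beta\,\mathbb E[\bar w_\lambda\xi].
$$
Thus $D_\lambda(u)$ is the MPPI step with exact expectations.

**Lemma 3.** *Let $\beta\le1$ and $\lambda,\lambda'\in[\beta^2,\beta]$, with $\lambda=\lambda'=\beta^2$ if $\gamma=1$. Let $\|u\|\le B\beta$ and $\kappa'=\lambda'/\beta$. The following bounds hold with constants that also depend on $B$.*

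1. *$\|D_\lambda(u)\|\le C\beta$ and $\mathbb E[\bar w_\lambda\bar w_{\lambda'}(1+\|\xi\|^2)]\le C\max(\kappa,\kappa')^{-k}$.*
2. *If $\gamma=0$ and $u\in E$, then $\|D_\lambda(u)_{\mathrm t}\|\le C\beta^2$.*
3. *If $\gamma=0$, then $\|D_\lambda(0)\|\le C\lambda$.*

*Proof.* Fix $b\ge0$ and $c'>0$. The standard normal density times $e^{b\|\xi\|}$ is at most $Ce^{-\|\xi_{\mathrm t}\|^2/4}$. Integrating first over $E$ gives
$$
\mathbb E\,e^{b\|\xi\|-c'\|v_{\mathrm n}\|/\lambda}\le C\kappa^k.\tag{8}
$$

Next, consider the set of $v\in\mathcal K$ with $\|v_{\mathrm n}\|\le r_0\lambda/2$ and $\|v_{\mathrm t}\|\le r_0\beta/2$. It is feasible and has volume $c\lambda^k\beta^{d-k}$. On this set, the cost gap is at most $C(\lambda+\beta^2)\le C\lambda$, and the density of $v$ is at least $c\beta^{-d}$. Therefore
$$
\mathbb E\hat w\ge\mathbb Ew\ge c\kappa^k.\tag{9}
$$

By (7), $\hat w\le w_0e^{B\|\xi\|}$ for both values of $\gamma$. Claim 1 now follows from (8) and (9). For the product, bound $w_0$ at the higher temperature by one. This gives the upper bound $C\min(\kappa,\kappa')^k/(\kappa\kappa')^k$.

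For claim 2, let $v'=v_{\mathrm n}-v_{\mathrm t}$. Since $u\in E$, this reflection preserves the law of $v$, so
$$
\mathbb E[w(v)\xi_{\mathrm t}]=\tfrac12\,\mathbb E[(w(v)-w(v'))\xi_{\mathrm t}].
$$
It also preserves $w_0$. We claim that
$$
|w(v)-w(v')|\le Cw_0(v)\,\frac{\|v\|\|v_{\mathrm n}\|+\|v\|^3}{\lambda}.\tag{10}
$$
For $\|v\|\le r_0$, we have $w=w_0e^{-Q/\lambda}$, where $Q\ge0$ is the remainder of the first-order Taylor expansion of $\frac12\|\cdot\|^2+S_0$ at $U^\star$. A second-order expansion gives $|Q(v)-Q(v')|\le C(\|v\|\|v_{\mathrm n}\|+\|v\|^3)$, which proves (10). For $\|v\|>r_0$, the left side of (10) is at most $w_0(v)$, and $\|v\|^3/\lambda\ge r_0^3$.

Now use
$$
\frac{w_0\|v_{\mathrm n}\|}\lambda\le Ce^{-c\|v_{\mathrm n}\|/(2\lambda)},\qquad \|v\|\le\beta(B+\|\xi\|),\qquad \frac{\beta^3}\lambda\le\beta .
$$
Together with (8) and (10), these give $\|\mathbb E[w\xi_{\mathrm t}]\|\le C\beta\kappa^k$. Claim 2 follows from (9).

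The first of these three inequalities also gives $\|D_\lambda(0)_{\mathrm n}\|\le\mathbb E[w_0\|v_{\mathrm n}\|]/\mathbb Ew\le C\lambda$. With claim 2, this proves claim 3. ∎

Fix a stage $s$ of Algorithm 1 and put $\varepsilon_s=16^{-s}\le\beta$. Its parameters satisfy the conditions of Lemma 3. With exact expectations, the update is
$$
T(u)=u+\sum_l\alpha_lD_{\lambda_l}(u).
$$

**Lemma 4.** *The map $T$ has Lipschitz constant at most $1-h/2$. Its fixed point satisfies $\|u^\circ\|\le C_0\varepsilon_s$, where $C_0$ depends only on the problem.*

*Proof.* For $\gamma=1$, the map is constant: its value is the mean of the density proportional to $w$.

For $\gamma=0$, the point $u+D_\lambda(u)$ is the mean of the density proportional to $w(v)e^{-\|v-u\|^2/(2\beta^2)}$. Its Jacobian is the covariance of this density divided by $\beta^2$, an identity also used in [14]. By (F3), the Jacobian has norm at most
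$$
\frac1{1+\beta^2/\lambda}\le1-\frac{\beta^2}{2\lambda}.
$$
Since $\sum_l\alpha_l\le1$, the Lipschitz bound follows.

For every $\bar u$, contraction gives $\|u^\circ-\bar u\|\le(2/h)\|T(\bar u)-\bar u\|$. It therefore suffices to find $\bar u$ with
$$
\|\bar u\|\le C\varepsilon_s,\qquad \|T(\bar u)-\bar u\|\le Ch\varepsilon_s .
$$

For $k=1$, take $\bar u=0$ and use claim 1 of Lemma 3.

For $k=2$, take $\bar u=0$. Claim 3 gives $\|T(0)\|\le C\,32^{-s}\le Ch\varepsilon_s$.

For $k\ge3$, we have $\lambda=\beta=h=\varepsilon_s$. Let $\Psi(u)=\mathbb Ew(u+\beta\xi)$. By (9), $\Psi(0)\ge c$. By (7), $\Psi(u)\le Ce^{-c\|u\|/\beta}$ for $u\in E$. Hence $\Psi$ has a maximizer $\bar u$ over $E$, and $\|\bar u\|\le C\beta$. Since $D_\lambda=\beta^2\nabla\log\Psi$, the normal part of $D_\lambda(\bar u)$ vanishes. Claim 2 bounds its tangential part by $C\beta^2=Ch\varepsilon_s$. ∎

**Theorem 2.** *Let Assumption 1 hold and let $U_0$ be feasible. There are constants $K,C$, depending only on the problem and $U_0$, such that Algorithm 1 uses at most $Cm_*/\rho_k(16^{-s_*})$ rollouts and returns a feasible $U$ with*
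$$
\mathbb P\big(\|U-U^\star\|>K\,16^{-s_*}\big)\le C/m_* .
$$
*For $\varepsilon,\delta\in(0,1)$, accuracy $\varepsilon$ is therefore reached with probability at least $1-\delta$ using $\mathcal O\big(1/(\delta\rho_k(\varepsilon))\big)$ rollouts.*

*Proof.* Set $K=\max(\|U_0-U^\star\|,\,2C_0+2)$. Fix a stage, and denote its errors by $u_0,\dots,u_L$. We show that if $\|u_0\|\le16K\varepsilon_s$, then $\|u_L\|\le K\varepsilon_s$ except with probability $C/m_s$.

**Comparison trajectory.** Let $\tilde u_0=u_0$, $\tilde u_{j+1}=T(\tilde u_j)$, and $e_j=u_j-\tilde u_j$. By Lemma 4, whenever $\|e_j\|<\varepsilon_s$,
$$
\|u_j\|\le\big(17K(1-h/2)^j+C_0+1\big)\varepsilon_s .
$$
This is at most $18K\beta$, so Lemma 3 applies with $B=18K$. For $j=L$, it is at most $(17e^{-5}+\frac12)K\varepsilon_s\le K\varepsilon_s$. It remains to bound the probability that some $\|e_j\|$ reaches $\varepsilon_s$.

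**One iteration.** Condition on $\mathcal F_j$ with $\|e_j\|<\varepsilon_s$. Define $\kappa_l=\lambda_l/\beta$ and
$$
\eta_l=\frac1M\sum_m\bar w_{\lambda_l}^m,\qquad
Y_l=\frac1M\sum_m\bar w_{\lambda_l}^m\Big(\xi^m-\frac{D_{\lambda_l}(u_j)}\beta\Big).
$$
Then $\mathbb E\eta_l=1$ and $\mathbb EY_l=0$. Claim 1 of Lemma 3 gives
$$
\mathbb E(\eta_l-1)^2\le\frac C{M\kappa_l^k},\qquad
|\mathbb E\,Y_l^\top Y_{l'}|\le\frac C{M\max(\kappa_l,\kappa_{l'})^k}.\tag{11}
$$

Let $G$ be the event that all $\eta_l\ge\frac12$. On $G$, we have $u_{j+1}=T(u_j)+\beta\sum_l\alpha_lY_l/\eta_l$. Hence
$$
e_{j+1}=T(u_j)-T(\tilde u_j)+\beta\sum_l\alpha_lY_l+\beta P,\qquad
\|P\|\le2\sum_l\alpha_l\|Y_l\|\,|\eta_l-1| .
$$

The function $\Lambda(e)=\min(1,\|e\|^2/\varepsilon_s^2)$ is at most one and is $(2/\varepsilon_s)$-Lipschitz. Thus
$$
\Lambda(e_{j+1})\le\frac1{\varepsilon_s^2}\Big\|T(u_j)-T(\tilde u_j)+\beta\sum_l\alpha_lY_l\Big\|^2+\frac{2\beta}{\varepsilon_s}\|P\|\mathbf 1_G+\mathbf 1_{G^c}.
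$$
Take expectations and use (11). In the first term, $T$ is nonexpansive and the $Y_l$ are centered. Apply Cauchy–Schwarz to the second term and Chebyshev's inequality to the third. We obtain
$$
\mathbb E[\Lambda(e_{j+1})\mid\mathcal F_j]\le\Lambda(e_j)+\frac{CV}M,
$$
where
$$
V=\frac{\beta^2}{\varepsilon_s^2}\sum_{l,l'}\frac{\alpha_l\alpha_{l'}}{\max(\kappa_l,\kappa_{l'})^k}
+\frac\beta{\varepsilon_s}\sum_l\frac{\alpha_l}{\kappa_l^k}+\sum_l\frac1{\kappa_l^k}.
$$
Since $e_0=0$, stopping at the first $j$ with $\|e_j\|\ge\varepsilon_s$ bounds the failure probability of the stage by $CLV/M$.

**The three schedules.** For $k=1$, we have $V=3\cdot16^s$ and $L=10$. For $k\ge3$, we have $V=3$ and $L=10\cdot16^s$.

For $k=2$, we have $\kappa_l=2^{-l}4^{-s}$ and $\beta/\varepsilon_s=2^s$. The double sum equals
$$
\frac{16^s}4\sum_{l,l'=0}^s2^{-|l-l'|}\le(s+1)\,16^s .
$$
The other two terms of $V$ are at most $C\,64^s$. Thus $V\le C(s+1)64^s$, while $L\le22\cdot2^s/(s+1)$.

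In each case, $LV/M\le C/m_s$, as required.

**Summation over stages.** The starting condition holds at stage $0$, and success at one stage gives it for the next. The total failure probability is at most $\sum_sC/m_s\le C/m_*$.

Stage $s$ uses at most $22m_sA_s$ rollouts, where $A_s$ equals $16^s$, $256^s/(s+1)$, or $256^s$ for $k=1$, $k=2$, or $k\ge3$, respectively. Since $A_{s+1}\ge16A_s$, the total is at most
$$
Cm_*A_{s_*}\le Cm_*/\rho_k(16^{-s_*}).
$$
For the last assertion, take $m_*=\lceil C/\delta\rceil$ and the smallest $s_*$ with $K16^{-s_*}\le\varepsilon$, and apply (1). ∎

**Corollary 2.1.** *Consider problem (2) with $\mu=\infty$, $p\ge6$, and a feasible initial guess with $z_0\ne0$. Among cost-weighted schemes satisfying (R), the smallest rollout budget that reaches accuracy $\varepsilon$ with probability at least $1/2$ is, as $\varepsilon\to0$,*
$$
\Theta\Big(\frac1\varepsilon\Big)\ \ (k=1),\qquad
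\Theta\Big(\frac1{\varepsilon^2\log(1/\varepsilon)}\Big)\ \ (k=2),\qquad
\Theta\Big(\frac1{\varepsilon^2}\Big)\ \ (k\ge3).
$$

*Proof.* Algorithm 1 is a cost-weighted scheme with feasible iterates. Combine Theorems 1 and 2. ∎

## VI. Alternatives and Computational Effort

The three orders have a counterpart in **nonregular estimation**. If a noise density behaves like $t^{k-1}$ at the edge of its support, a shift can be estimated from $n$ observations at rate $n^{-1}$, $(n\log n)^{-1/2}$, or $n^{-1/2}$ for $k=1$, $k=2$, or $k\ge3$ [15], [16]. Our rollouts are noise-free. However, the perturbations across the active constraints act as such noise for the free coordinates.

The **choice of temperature** in Algorithm 1 has an informal explanation. At temperature $\lambda=\kappa\beta$, a fraction of order $\kappa^k$ of the rollouts carries the weight, and the signal in the free coordinates is amplified by $1/\kappa$. The effort is then about $\kappa^{2-k}\varepsilon^{-2}$. A low temperature is best for $k=1$, and a high one for $k\ge3$. For $k=2$, all dyadic temperatures in the range are equally useful, and combining them gains the logarithm. Whether a single temperature per iteration can gain it remains open.

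The proof for the last row of the table does not use $k\ge3$. That schedule gives $\mathcal O(\varepsilon^{-2})$ rollouts under Assumption 1 even when $k$ is unknown.

The estimate of **computational effort** in [3] counts iterations, because the rollouts of one iteration run in parallel. Under the assumptions of Theorem 1, hardware that evaluates at most $M$ rollouts at once needs $\Omega(1/(M\rho_k(\varepsilon)))$ iterations. With three or more active constraints, the required budget thus grows by a factor of $100$ per decimal digit of accuracy. In contrast, on smooth strongly convex unconstrained costs, the class of cost-weighted schemes contains linearly convergent methods with one rollout per iteration [10].

Several **alternatives** lie outside this class. They include anisotropic covariances, mirrored or projected samples, reuse of past directions, regression on the sampled inputs, and methods that use constraint values separately from the cost. Theorem 1 makes no claim about them, or about fewer than six free directions.

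## VII. Summary

Active constraints can leave the quadratic control bias of MPPI intact while making the number of required rollouts polynomial in $1/\varepsilon$. For cost-weighted isotropic Gaussian schemes with feasible iterates on nondegenerate convex problems with polyhedral constraints, the optimal worst-case orders are $\varepsilon^{-1}$, $\varepsilon^{-2}/\log(1/\varepsilon)$, and $\varepsilon^{-2}$ for one, two, and at least three active constraints. Predefined MPPI schedules attain these orders. A minimum-energy problem shows that no adaptation of scales, batch sizes, or weights improves them.
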